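# Reparameterization geometry without rank assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Gauss–Newton matrix defines a distance between the weights of a neural network. Roy et al. (2024) showed that this distance is topologically equivalent to the quotient distance on weights modulo reparameterizations. Their theorem needs a Jacobian of uniformly full rank, which multilayer perceptrons do not have. We remove this assumption. On a ball in $\mathbb R^D$, the equivalence holds for every piecewise $C^{D-1,1}$ model. This smoothness is optimal: the equivalence fails in $C^{D-1,\theta}$ for every $\theta<1$. Each unit of guaranteed rank saves one derivative, and on the whole weight space full rank is needed only near infinity. For standard architectures the equivalence is Hölder. For ReLU networks of depth $q$, the exponent is at least $(3q)^{-8D^2}$ on every dataset, while for a network of depth two it can be at most $2^{1-D/2}$.

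## 1 Introduction

Many different weights of a neural network make the same predictions, and an approximate posterior ought to treat them alike. One way to do so is to identify such weights and work in a quotient space. Another is to measure lengths with the *generalized Gauss–Newton* (GGN) matrix, which can be computed. The main theorem of Roy et al. (2024, Proposition 4.4 and Theorem 4.5) says that the two constructions give the same topological space. It assumes a Lipschitz Jacobian and a neural tangent kernel (NTK) that is uniformly bounded and uniformly positive definite over all weights.

These assumptions already exclude the example that motivates their work,
$$f(x)=w_1\,\mathrm{ReLU}(w_2x).$$
At $x=1$ its Jacobian vanishes on a half-plane. Smooth activations do not help. When all weights of a multilayer perceptron are zero, the Jacobian does not depend on the input, so the NTK is singular as soon as there are two training points. *Does the equivalence survive where the rank drops?*

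The difficulty is that a singular set of equivalent weights need not contain any path. To travel between its points one must leave it, and the predictions then change. Staying close to the set keeps the changes small, but can require so many detours that their sum stays large.

**In this paper**, we show that smoothness decides which effect wins. We prove the equivalence without a rank assumption, in a form that contains the theorem of Roy et al. (Theorem 3.3), and we show that our smoothness threshold is exact (Theorem 3.4). We then give Hölder rates for standard architectures (Theorems 4.1 and 4.2) and show that some control at infinity is necessary (Proposition 4.3). All proofs are in the appendix.

## 2 Background: two distances on weight space

Let $f:\mathbb R^D\times\mathbb R^I\to\mathbb R^O$ be a model with $D\ge2$ weights. Its predictions on the training inputs form the map
$$F(w)=\big(f(w,x_1),\dots,f(w,x_N)\big)\in\mathbb R^m,\qquad m=NO,$$
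with Jacobian $J_w$. The weights range over a set $W$, which is either a closed ball centered at the origin or all of $\mathbb R^D$. A *fiber* is a set $W\cap F^{-1}(y)$.

The Hessian $H(y)$ of the negative log-likelihood with respect to the predictions is assumed continuous and positive definite. For cross-entropy this holds once the logits are replaced by their differences from the last logit. We write $\mathrm{GGN}_w=J_w^\top H(F(w))J_w$.

**The pullback distance.** For a Lipschitz path $\gamma:[0,1]\to W$, put
$$\mathrm{len}_F(\gamma)=\int_0^1\big\|H(F\circ\gamma)^{1/2}(F\circ\gamma)'\big\|\,dt .$$
Let $d_F(w_0,w_1)$ be the infimum over such paths from $w_0$ to $w_1$. When $F$ is $C^1$, the integrand is the GGN norm of $\gamma'$, and by mollification smooth paths give the same infimum. So $d_F$ is the distance that Roy et al. call $d_{f^*H}$.

**The quotient distance.** Write $w\sim w'$ if $w$ and $w'$ lie in the same connected component of a fiber. Let $[w]$ be the class of $w$, and let $\mathcal P=W/{\sim}$. Define
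$$d_{\mathcal P}(w_0,w_1)=\inf\sum_{i=1}^n\|p_i-p_i'\|,$$
over finite chains in $W$ with $w_0\sim p_1$, $p_i'\sim p_{i+1}$ and $p_n'\sim w_1$. Summing along a chain shows that, for every $\Lambda$-Lipschitz function $u:W\to\mathbb R$ that is constant on classes,
$$|u(w_0)-u(w_1)|\le\Lambda\,d_{\mathcal P}(w_0,w_1).\tag{1}$$

**Components or paths?** Roy et al. call two weights equivalent if a piecewise differentiable path joins them within a fiber. This is the same relation as ours under their assumptions, and also for standard architectures (Lemma 3.2). For general smooth models, components are the right choice. The closed topologist's sine curve is the zero set of a $C^\infty$ function. Theorem 3.3 shows that $d_F$ vanishes on it, although it is not path connected.

## 3 Reparameterizations of piecewise smooth functions

### 3.1 Equivalence without full rank

We write $C^{j,\theta}$ for the $C^j$ maps whose derivatives of order $j$ are locally $\theta$-Hölder.

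**Definition 3.1.** A map $F$ is *piecewise $C^{j,1}$ near $w$* if, on a neighborhood of $w$, it is continuous and satisfies $F(x)\in\{F_1(x),\dots,F_r(x)\}$ for finitely many $C^{j,1}$ maps $F_i$ defined on that neighborhood. We call the $F_i$ its *branches*. The map is *piecewise analytic* if it has such a description, with real analytic branches, near every point.

Both classes are closed under composition. Networks built from affine layers, convolutions, ReLU, GELU, tanh, sine, max-pooling, softmax attention and normalization with a positive stabilizer are piecewise analytic.

**Assumption S (smoothness).** Every $w\in W$ satisfies at least one of the following.

- **(S1)** For some integer $k$ with $2\le k\le D$, the map $F$ is piecewise $C^{k-1,1}$ near $w$, and each branch has rank at least $D-k$ at $w$.
- **(S2)** The point $w$ is interior to $W$, and $F$ is $C^1$ of constant rank near $w$.

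With $k=D$, condition (S1) places no restriction on the rank.

**Assumption I (infinity).** If $W=\mathbb R^D$, both of the following hold.

- **(I1)** The GGN is bounded by some $L$, in the sense that $\mathrm{len}_F\le\sqrt L\,\mathrm{len}$, where $\mathrm{len}$ is Euclidean length.
- **(I2)** For each $y$ there are $R,c>0$ such that $F$ is $C^1$ with $J_wJ_w^\top\succeq c^2I$ on the set $\{\|w\|>R,\ \|F(w)-y\|<c\}$.

On a ball, Assumption I asks for nothing, and a constant $L$ as in (I1) exists automatically. Condition (I2) is vacuous when $F$ is proper.

**Lemma 3.2.** *If $F$ is piecewise analytic, or if (S2) holds everywhere, then any two equivalent weights are joined by a piecewise differentiable path within their fiber.*

**Theorem 3.3.** *Under Assumptions S and I, the following hold.*

1. *For all $w_0,w_1\in W$,*
$$d_F(w_0,w_1)=0\iff w_0\sim w_1\iff d_{\mathcal P}(w_0,w_1)=0 .$$
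2. *$d_F\le\sqrt L\,d_{\mathcal P}$.*
3. *For every $w_0$ and $\epsilon>0$ there is $\delta>0$ such that, for all $w_1$,*
$$d_F(w_0,w_1)<\delta\ \Longrightarrow\ d_{\mathcal P}(w_0,w_1)\le\operatorname{dist}(w_1,[w_0])<\epsilon .$$

*Thus $d_F$ and $d_{\mathcal P}$ are metrics on $\mathcal P$ with the same topology. If $W$ is a ball, they are uniformly equivalent and both induce the quotient topology.*

**The full-rank case.** The assumptions of Roy et al. imply (S2) everywhere, together with (I1) and (I2). Their theorem is therefore a special case, and its Lipschitz assumption on the Jacobian is unnecessary. The linear comparison in their appendix does not need that assumption either (Appendix B.4).

### 3.2 The smoothness threshold

The number of derivatives in (S1) cannot be reduced, even by a fraction.

**Theorem 3.4.** *Let $2\le k\le D$, $m\ge D-k+2$, $0<\theta<1$ and $H=I$. There are a ball $W$, weights $w_0,w_1\in W$, and maps $F\in C^{k-1,\theta}$ and $\tilde F\in C^\infty$ from $\mathbb R^D$ to $\mathbb R^m$ with the following properties. Both maps have rank at least $D-k$ everywhere, they induce the same partition into fibers, and*
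$$w_0\sim w_1,\qquad d_F(w_0,w_1)>0,\qquad d_{\tilde F}(w_0,w_1)=0 .$$

Taking $k=D$ shows that $C^{D-1,1}$ is the exact threshold in the Hölder scale for equivalence without a rank assumption, for all $D,m\ge2$.

The failure does not depend on our choice of $\sim$. Any relation defined from the partition into fibers, including that of Roy et al., gives the same quotient distance for $F$ and $\tilde F$. That distance cannot be equivalent to both $d_F$ and $d_{\tilde F}$.

## 4 Reparameterizations of standard architectures

### 4.1 Hölder equivalence of the two distances

Say that $F$ is *piecewise polynomial of degree $q$* if $W$ is covered by finitely many sets, each defined by finitely many weak polynomial inequalities of degree at most $q$, on each of which $F$ is a polynomial map of degree at most $q$. Fixing activation patterns shows that this holds for ReLU networks with $q$ weight layers. Convolutions, max-pooling and skip connections are allowed.

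**Theorem 4.1.** *Let $W$ be a ball and let $F$ be piecewise analytic. There are $C,\alpha>0$ such that*
$$L^{-1/2}\,d_F\le d_{\mathcal P}\le C\,d_F^{\,\alpha}\quad\text{on }W\times W .$$
*If $F$ is also piecewise polynomial of degree $q\ge2$, one can take $\alpha=(3q)^{-8D^2}$.*

The latter exponent does not depend on the training set or on the number of activation regions. It is exponentially small, and this is unavoidable.

**Theorem 4.2.** *For every even $D\ge4$ there are a two-layer convolutional ReLU network with $D$ weights and a training set of size $D-1$ with the following property. With $H=I$, on any ball of radius at least $2$, an inequality $d_{\mathcal P}\le C\,d_F^{\,\alpha}$ forces $\alpha\le2^{1-D/2}$.*

### 4.2 Unbounded weights

Without Assumption I, either half of the equivalence can fail.

**Proposition 4.3.** *Let $W=\mathbb R^D$.*

1. *For every fully connected ReLU network with biases, at least one hidden layer and an affine output layer, $d_{\mathcal P}$ vanishes identically.*
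2. *There is an analytic map $F:\mathbb R^2\to\mathbb R^2$ with bounded GGN, and two weights with $d_F=0$ and $d_{\mathcal P}>0$.*

The distance $d_F$ is positive between weights with different predictions. So for ReLU networks the equivalence is true on every ball and false on $\mathbb R^D$.

## 5 Related work

The equivalence we extend is due to Roy et al. (2024) and is presented again by Miani (2026, §7.2.4). Benfenati and Marta (2022) study degenerate pullback metrics of networks under rank assumptions. Dong and Cheng (2026) and Bioli et al. (2026) construct quotient manifolds for shallow networks, restricted to regular and to irreducible weights respectively. Our results include the singular weights.

In topology, $\mathcal P$ is called the Reeb space of $F$. Basu et al. (2018) study it for definable maps. On compact domains, the implication $d_F=0\Rightarrow w_0\sim w_1$ belongs to the classical monotone–light factorization; see Petrunin and Stadler (2017, Lemma 2.4). The converse is the delicate direction. Petrunin (2010, Example 4.2) shows that it can fail on an abstract length space. Petrunin and Stadler prove it for metric minimizing discs, and Birtea et al. (2006) identify the metric topology with the quotient topology under local openness, connectedness and convexity hypotheses. We know of no earlier criterion in terms of smoothness.

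Several of our tools are borrowed. We prove a Sard-type lemma by Yomdin's (1983) method of polynomial approximation, and its Lipschitz endpoint parallels Bates (1993). Condition (I2) is a Palais–Smale condition of the kind studied by Rabier (1997). The counterexample starts from Whitney's (1935) arc of critical points. The additional step is to wind Whitney's function around a plane curve, so that the whole arc falls into one fiber.

For explicit exponents we use the gradient inequality of D'Acunto and Kurdyka (2005), with the multiplier device of Li et al. (2015). General error bounds, including those of Basu and Mohammad-Nezhad (2022), depend exponentially on the number of variables. In our application that number can itself be exponential in $D$, and Lemma D.2 removes this dependence. The repeated squaring in Theorem 4.2 is a standard device; see Kollár (1999).

## 6 Conclusion

The GGN distance describes the quotient by reparameterizations even where the Jacobian is singular. On bounded weight sets this requires only smoothness, and we have determined how much.

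Some questions remain. Theorem 3.4 does not cover a guaranteed rank of $m-1$ or more, where fewer derivatives may suffice. At fixed depth, we place the worst-case value of $\log(1/\alpha)$ between order $D$ and order $D^2$, and we do not close this gap. The constant $C$ in Theorem 4.1 is not explicit.

## A Recap

**Notation.** We write $B_R$ for the closed ball of radius $R$ about the origin. Constants $C,c>0$ may change between occurrences unless they have been fixed.

**Cited results.** We use the following facts.

**(F1) Selections** (Scholtes 2012, §4.1). A continuous selection $G$ of finitely many locally Lipschitz maps $G_i$ is locally Lipschitz. Two Lipschitz curves have equal derivatives almost everywhere on the set where they coincide. Hence, if $G$ selects only branches $i\in I$ along a Lipschitz path $\gamma$, then $\mathrm{len}(G\circ\gamma)\le\sum_{i\in I}\mathrm{len}(G_i\circ\gamma)$.

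**(F2) Cells** (Yomdin and Comte 2004, Chapter 4). Consider $T$ polynomials of degree at most $e$ on a cube in $\mathbb R^k$. A *cell* is a connected component of a set obtained by prescribing the sign, in $\{-,0,+\}$, of each polynomial. There is $b=b(k,T,e)$ such that there are at most $b$ cells, and any two points of a cell are joined within it by a path along which every polynomial of degree at most $e$ is piecewise monotone with at most $b$ pieces. This follows from the uniform bounds on the complexity of components and connecting curves of semialgebraic sets.

**(F3) Separation** (Nadler 1992, Theorem 5.2). Suppose no connected subset of a compact metric space $X$ meets both of two closed sets. Then $X$ is the disjoint union of two closed sets, one containing each.

**(F4) Subanalytic sets** (Bierstone and Milman 1988). Relatively compact semianalytic sets have finitely many components, each semianalytic. Connected subanalytic sets are connected by piecewise analytic paths. The fibers of a continuous subanalytic map on a compact subanalytic set have a bounded number of components. If $g,h$ are continuous subanalytic functions on such a set and $h^{-1}(0)\subset g^{-1}(0)$, then $|g|\le C|h|^\alpha$ for some $C,\alpha>0$.

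**(F5) Gradient inequality** (D'Acunto and Kurdyka 2005). Let $\Phi$ be a polynomial in $n$ variables of degree at most $e$, where $e\ge2$. For each compact set there are $c,\eta>0$ such that, at its points with $0<|\Phi|\le\eta$,
$$\|\nabla\Phi\|\ge c\,|\Phi|^{1-1/\mathcal R},\qquad \mathcal R=e(3e-3)^{n-1}.$$

## B Proof of equivalence without full rank

**Proof of Lemma 3.2.** Under (S2) the fibers are $C^1$ manifolds, and the claim is immediate. Suppose instead that $F$ is piecewise analytic. Partition a small ball according to which branches coincide, and split each part into its finitely many components. By continuity, $F$ agrees with a single branch on each component. So the graph of $F$ and its fibers are semianalytic, and (F4) applies. ∎

We prove Theorem 3.3 in three steps. We first show that $d_F$ vanishes on classes, then that short paths stay near their initial class, and finally we combine the two.

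### B.1 The pullback distance vanishes on classes

**Lemma B.1.** *Let $k\ge2$ and let $Q\subset\mathbb R^k$ be a closed cube. Let $G$ be a continuous selection of $\mathbb R^m$-valued $C^{k-1,1}$ maps $G_1,\dots,G_r$ defined near $Q$. Suppose $u:Q\to\mathbb R$ satisfies*
$$|u(\gamma(1))-u(\gamma(0))|\le\mathrm{len}(G\circ\gamma)$$
*for all Lipschitz paths $\gamma$ in $Q$. Then $u(Q\cap G^{-1}(0))$ has Lebesgue measure zero.*

*Proof.* **Approximation.** Divide $Q$ dyadically into cubes $S$ of side $h$. Let $e_S$ be the infimum of the numbers $e$ for which there are polynomial maps $p_i$ of degree at most $k$ with
$$\|G_i-p_i\|\le e,\qquad\|DG_i-Dp_i\|\le e/h\qquad\text{on }S,\text{ for all }i.\tag{2}$$
Taylor's theorem gives $e_S\le Ch^k$. By Rademacher's theorem, at almost every $x$ all the maps $D^{k-1}G_i$ are differentiable. At such an $x$, the Taylor polynomials of degree $k$ give $e_{S(x)}=o(h^k)$, where $S(x)$ is the cube containing $x$. Dominated convergence yields
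$$\sum_Se_S=\int_Qh^{-k}e_{S(x)}\,dx\longrightarrow0\qquad(h\to0).\tag{3}$$

**Cells.** Fix $S$, a number $e>e_S$, and polynomials as in (2). Apply (F2) on $S$ to all the polynomials
$$\|p_i\|^2-e^2,\qquad\|p_i-p_j\|^2-4e^2 .$$
The resulting bound $b$ depends only on $k$ and $r$. Let $A$ be a cell containing a zero of $G$.

Form a graph on $\{1,\dots,r\}$ by joining $i$ and $j$ when $\|p_i-p_j\|\le2e$ on $A$. If $G_i$ and $G_j$ agree at some point of $A$, then $i$ and $j$ are joined, by (2) and the constancy of signs. For each component $I$ of the graph, consider the points of $A$ at which $G$ equals some $G_i$ with $i\in I$. These sets are disjoint, closed in $A$, and cover $A$. As $A$ is connected, a single component $I$ serves for all of $A$.

At the zero of $G$, some $G_j$ with $j\in I$ vanishes. So $\|p_j\|\le e$ at that point, and hence on all of $A$. Following edges of the graph gives
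$$\|p_i\|\le2re\quad\text{on }A,\text{ for all }i\in I.$$

**Lengths.** Join two points of $A$ by a path $\gamma$ from (F2). Each coordinate of $\gamma$ has at most $b$ monotone pieces. Thus $\mathrm{len}(\gamma)\le kbh$, and we may parametrize $\gamma$ at constant speed. For $i\in I$, each coordinate of $p_i\circ\gamma$ has variation at most $4reb$. Therefore
$$\mathrm{len}(G_i\circ\gamma)\le4mreb+(e/h)\,kbh .$$
By (F1), $\mathrm{len}(G\circ\gamma)\le Ce$, where $C$ depends only on $k,m,r$. So $u(A)$ has diameter at most $Ce$.

It follows that $u(S\cap G^{-1}(0))$ has outer measure at most $bCe_S$. Sum over $S$ and apply (3). ∎

**Proposition B.2.** *Under Assumption S, each function $u=d_F(w_0,\cdot)$ is constant on every class.*

*Proof.* Let $Z=W\cap F^{-1}(y)$. We claim that every $w\in Z$ has a neighborhood in $Z$ whose image under $u$ is null.

Under (S2), a neighborhood of $w$ in $Z$ is a connected $C^1$ manifold, on which $u$ is constant.

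Under (S1), shrink the neighborhood and discard the branches with $F_j(w)\ne y$. For each remaining branch, choose $D-k$ of its coordinates with independent differentials at $w$. By the implicit function theorem, the set $\{F_j=y\}$ is contained near $w$ in $\phi(Q)$. Here $Q\subset\mathbb R^k$ is a small cube, and $\phi$ is a $C^{k-1,1}$ map defined near $Q$ that sends its center to $w$.

Let $\pi$ be the nearest-point projection onto $W$. Near an interior point it is the identity. Near a boundary point of $W=B_R$, it is a continuous selection of $x$ and $Rx/\|x\|$. Thus $G=F\circ\pi\circ\phi-y$ is a continuous selection of $C^{k-1,1}$ maps.

The map $\pi\circ\phi$ takes Lipschitz paths in $Q$ to Lipschitz paths in $W$, and $H$ is locally bounded. So a positive multiple of $u\circ\pi\circ\phi$ satisfies the hypothesis of Lemma B.1. Since $\pi$ fixes $Z$, the set $u(Z\cap\phi(Q))$ is null. The finitely many branches account for all points of $Z$ near $w$, which proves the claim.

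Countably many of these neighborhoods cover $Z$, so $u(Z)$ is null. The function $u$ is locally Lipschitz. It therefore maps each component of $Z$ to a null interval, which is a point. ∎

### B.2 Short paths stay near their class

**Proposition B.3.** *Under Assumptions S and I, fix $w_0\in W$ and $\epsilon>0$, and put $y=F(w_0)$. For some $\delta>0$, the component of $w_0$ in*
$$U=\{w\in W:\|F(w)-y\|<\delta\}$$
*lies within distance $2\epsilon$ of $[w_0]$.*

*Proof.* Put $Z=W\cap F^{-1}(y)$ and $E=[w_0]$. If $W=\mathbb R^D$, fix $R,c$ from (I2). If $W$ is a ball, let $R$ be its radius and $c=1$; all statements below about points of norm greater than $R$ are then vacuous. In both cases $Z$ is locally connected at its points of norm greater than $R$.

**Splitting the fiber.** The set $T=\{z\in Z\setminus E:\|z\|\ge R+1\}$ is closed. Indeed, a point of $E$ of norm greater than $R$ has a connected neighborhood in $Z$, and that neighborhood lies in $E$.

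In the compact space $X=Z\cap B_{R+1}$, no connected set meets both
$$X\cap E\qquad\text{and}\qquad X\cap\big(T\cup\{\operatorname{dist}(\cdot,E)\ge\epsilon\}\big).$$
By (F3), $X=X_1\sqcup X_2$ with closed sets containing these two respectively. Then $A=X_1\cup E$ and $A'=X_2\cup T$ are disjoint closed sets with union $Z$. Every point of $A$ is within $\epsilon$ of $E$.

Choose $0<\eta<\min(1,\epsilon)$ such that $A\cap B_{R+3}$ and $A'\cap B_{R+3}$ are more than $2\eta$ apart. By compactness, choose $\delta<c\eta/2$ so small that every point of $U\cap B_{R+2}$ is at distance less than $\eta$ from $Z$. We now label the points of $U$ by $A$ or $A'$.

**Near points.** A point $w\in U$ with $\|w\|<R+2$ is at distance less than $\eta$ from exactly one of $A$ and $A'$. Label it by that set. This label is locally constant.

**Far points.** On the open set $\Omega$ in (I2), patch pseudo-inverses of $J$ at fixed nearby points with a smooth partition of unity. This gives a smooth matrix field $V$ with $\|V\|\le1/c$ and $\|JV-I\|\le1/2$. Along the flow $\dot w=-V(w)(F(w)-y)$ we have
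$$\frac{d}{dt}\|F-y\|^2\le-\|F-y\|^2,\qquad\|\dot w\|\le\|F-y\|/c .$$
A trajectory starting at $w\in U$ with $\|w\|>R+1$ thus has speed at most $e^{-t/2}\delta/c$ and length less than $\eta$. It stays in a compact subset of $\Omega$ and converges, uniformly in $w$, to a point $\rho(w)\in Z$. Label $w$ by the set containing $\rho(w)$. Since $\rho$ is continuous, this label is locally constant.

The two labels agree where both are defined, because $\|\rho(w)-w\|<\eta$. The point $w_0$ has label $A$, so its whole component in $U$ has label $A$. That component therefore lies within $\eta+\epsilon$ of $E$. ∎

### B.3 Proof of Theorem 3.3

The function $d_F(w_0,\cdot)$ is $\sqrt L$-Lipschitz on the convex set $W$. By Proposition B.2 it is constant on classes, so (1) gives part 2.

Take $\delta$ and $U$ from Proposition B.3. Let $\mu>0$ bound the eigenvalues of $H$ from below on the closed $\delta$-ball about $y$. A path from $w_0$ with $\mathrm{len}_F<\sqrt\mu\,\delta$ cannot leave $U$, so it ends within $2\epsilon$ of $[w_0]$. As $\epsilon$ is arbitrary, this gives part 3.

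If $w_0\sim w_1$, then $d_{\mathcal P}=0$, and this implies $d_F=0$ by part 2. If $d_F=0$, then part 3 puts $w_1$ in the closed set $[w_0]$. This gives part 1.

If $W$ is a ball, $\mathcal P$ is compact in the quotient topology. The identity maps from that topology to $d_{\mathcal P}$, and from $d_{\mathcal P}$ to $d_F$, are continuous bijections from compact spaces to Hausdorff spaces. They are therefore homeomorphisms, and compactness gives uniform equivalence. ∎

### B.4 The linear comparison at constant rank

Suppose (S2) holds on all of $\mathbb R^D$ and the nonzero eigenvalues of the GGN lie in $[l,L]$, with $l>0$. We show that
$$\sqrt l\,d_{\mathcal P}\le d_F\le\sqrt L\,d_{\mathcal P}.$$
The upper bound follows as in B.3.

For the lower bound, let $P_w$ be the orthogonal projection onto $(\ker J_w)^\perp$. The constant rank theorem gives a local $C^1$ retraction along fibers onto $w+(\ker J_w)^\perp$, whose derivative at $w$ is $P_w$. Hence
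$$d_{\mathcal P}(w,w+v)\le\|P_wv\|+o(\|v\|).$$
Along a Lipschitz path $\gamma$, the Lipschitz function $t\mapsto d_{\mathcal P}(\gamma(0),\gamma(t))$ therefore has derivative at most
$$\|P_\gamma\gamma'\|\le l^{-1/2}\big(\gamma'^\top\mathrm{GGN}_\gamma\,\gamma'\big)^{1/2}$$
almost everywhere. Integrate and take the infimum over $\gamma$. ∎

## C Proof of Theorem 3.4

Put $s=k-1+\theta$, so that $1<s<k$. The first lemma is Whitney's (1935) construction, with the estimates we need.

**Lemma C.1.** *There are a compact connected set $K\subset\mathbb R^k$, points $a,b\in K$, and $u\in C^1(\mathbb R^k)$ with $u(a)=0$, $u(b)=1$ and $\nabla u=0$ on $K$. Off $K$, the function $u$ is smooth and satisfies*
$$|\partial^\beta u|\le C_\beta\,\rho^{\,s-|\beta|}\quad(|\beta|\ge1),\qquad\rho=\operatorname{dist}(\cdot,K).$$

*Proof.* Let $Q=[0,1]^k$, and let $a,b$ be the centers of two opposite faces. Put $n=2^k$ and $\lambda=n^{-1/s}<1/2$. Choose homotheties $S_0,\dots,S_{n-1}$ of ratio $\lambda$ such that the cubes $S_iQ$ are disjoint and interior to $Q$.

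Choose disjoint polygonal arcs $A_0,\dots,A_n$, where $A_0$ joins $a$ to $S_0a$, $A_i$ joins $S_{i-1}b$ to $S_ia$ for $0<i<n$, and $A_n$ joins $S_{n-1}b$ to $b$. Apart from their endpoints, they are to lie in $\operatorname{int}Q\setminus\bigcup_iS_iQ$. They can be chosen one after another: each arc before the last joins two different boundary components of the remaining region, and so leaves it connected.

Set $K_0=Q$ and $K_{j+1}=\bigcup_iA_i\cup\bigcup_iS_iK_j$. These sets are nested, compact and connected, and they contain $a$ and $b$. Their intersection $K$ is compact and connected, and it is the union of the *pieces* $A_i$ and $S_iK$.

By the contraction principle, there is a continuous $u:K\to[0,1]$ with $u(a)=0$, $u(b)=1$ and
$$u=i/n\ \text{ on }A_i,\qquad u(S_ix)=(i+u(x))/n .$$
It is constant near $a$ and near $b$. Hence it is constant near each $S_ia$ and $S_ib$, and these are the only points where two pieces meet. By compactness, points in different pieces with different values of $u$ are at least some distance $c>0$ apart.

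Given $x,x'\in K$ with $u(x)\ne u(x')$, take the largest $j\ge0$ such that both lie in one copy $S_{i_1}\cdots S_{i_j}K$. Then $\|x-x'\|\ge c\lambda^j$ and $|u(x)-u(x')|\le n^{-j}=\lambda^{js}$. Thus
$$|u(x)-u(x')|\le C\|x-x'\|^s\quad\text{on }K.\tag{4}$$

Take a Whitney partition of unity $(\varphi_i)$ on $\mathbb R^k\setminus K$ (Stein 1970, Chapter VI). Its supports have bounded overlap and diameters comparable to their distance from $K$, and $|\partial^\beta\varphi_i|\le C_\beta\rho^{-|\beta|}$. Let $p_i\in K$ be nearest to the support of $\varphi_i$, and extend $u$ by $\sum_iu(p_i)\varphi_i$.

For $p\in K$ we have $u-u(p)=\sum_i(u(p_i)-u(p))\varphi_i$ off $K$. Taking $p$ nearest to the point in question and using (4) gives the derivative bounds. The same identity gives $|u(x)-u(p)|\le C\|x-p\|^s$ for every $p\in K$. Since $s>1$, the extension is $C^1$ with zero gradient on $K$. ∎

The next map has small values but still detects every change in its first argument.

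**Lemma C.2.** *There is a smooth map $G:\mathbb R\times(0,\infty)\to\mathbb R^2$ such that, for all multi-indices $\beta$ and all $\xi,\zeta\in\mathbb R$,*
$$\|\partial^\beta G(v,t)\|\le C_\beta\,t^{1-|\beta|},\qquad\|\xi\,\partial_vG+\zeta\,\partial_tG\|\ge c\,|\xi| .$$

*Proof.* The figure eight $\kappa(v)=(\sin v,\sin2v)$ is immersed. Its tangent never points straight up, so its rotation number is zero. The same holds for $\kappa(2v)/2$. The Whitney–Graustein theorem (Whitney 1937) states that closed immersed plane curves with equal rotation numbers are homotopic through immersions. So there is a smooth family of $2\pi$-periodic immersions $\kappa_\tau$, $\tau\in[0,1]$, with
$$\kappa_0(v)=\kappa(2v)/2,\qquad\kappa_1(v)=\kappa(v).$$
Let $\nu_\tau$ be their unit normals. For $\eta_0>0$, a positive integer $\ell$ and $\sigma\in[0,1]$, put
$$\eta(\sigma)=\eta_0\sin(2\pi\ell\sigma),\qquad\tau(\sigma)=\int_0^\sigma2\cos^2(2\pi\ell z)\,dz,$$
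$$\Gamma(v,\sigma)=\kappa_{\tau(\sigma)}(v)+\eta(\sigma)\,\nu_{\tau(\sigma)}(v).$$
Then $\Gamma(\cdot,0)=\kappa_0$ and $\Gamma(\cdot,1)=\kappa_1$.

The vector $\partial_v\Gamma$ is orthogonal to $\nu$. Fix $\eta_0$ so small that its length is at least some $c_0>0$, independently of $\ell$. Next,
$$\partial_\sigma\Gamma=\eta'\nu+\tau'(\partial_\tau\kappa+\eta\,\partial_\tau\nu),\qquad|\tau'|\le\frac{|\eta'|}{\pi\ell\eta_0}.$$
For large $\ell$, the vector $\partial_\sigma\Gamma$ therefore lies on a line making an angle of at most $\pi/6$ with $\nu$. It follows that $\|\xi\,\partial_v\Gamma+\zeta\,\partial_\sigma\Gamma\|\ge c_0|\xi|/2$.

Let $\chi:[1,2]\to[0,1]$ be smooth, equal to $0$ near $1$ and equal to $1$ near $2$. Define $G(v,t)=\Gamma(v,\chi(t))$ for $t\in[1,2]$, and extend it by
$$G(2v,2t)=2G(v,t).$$
The strips match smoothly because $\kappa_1(2v)=2\kappa_0(v)$. Both estimates hold for $t\in[1,2]$, the first by periodicity in $v$. Scaling extends them to all $t>0$. ∎

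**Proof of Theorem 3.4.** Let $\Delta$ be a regularized distance to $K$ (Stein 1970, Chapter VI). It is smooth off $K$, comparable to $\rho$, and satisfies $|\partial^\beta\Delta|\le C_\beta\rho^{1-|\beta|}$. Define
$$F_0=G(u,\Delta^s)\ \text{ off }K,\qquad F_0=0\ \text{ on }K.$$

In the chain rule for $\partial^\beta F_0$, a term containing a derivative of $G$ of order $j$ is bounded by $C\rho^{s(1-j)}\rho^{sj-|\beta|}$. Thus
$$\|\partial^\beta F_0\|\le C_\beta\,\rho^{\,s-|\beta|}\quad\text{off }K,\text{ for all }\beta.\tag{5}$$
Consequently $F_0$ is $C^{k-1}$, and its derivatives up to that order vanish on $K$.

Its derivatives of order $k-1$ are $\theta$-Hölder. To see this when $\|x-x'\|\le\rho(x)/2$, integrate (5) with $|\beta|=k$ along the segment. Otherwise, apply (5) with $|\beta|=k-1$ at both points.

Lemma C.2 gives $\|DF_0(x)z\|\ge c\,|\nabla u(x)\cdot z|$ for $x\notin K$ and all $z$. On $K$ both sides vanish. So every Lipschitz path $\gamma$ from $a$ to $b$ has $\mathrm{len}(F_0\circ\gamma)\ge c$.

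Let $\psi(y)=e^{-1/\|y\|^2}y$, with $\psi(0)=0$. This map is smooth and injective, and all its derivatives vanish at $0$. By (5), every derivative of $\psi\circ F_0$ is $O(\rho^j)$ near $K$ for every $j$. Hence $\psi\circ F_0$ is $C^\infty$.

On $\mathbb R^k\times\mathbb R^{D-k}$, set
$$F(x,z)=(F_0(x),z,0),\qquad\tilde F(x,z)=(\psi(F_0(x)),z,0),$$
padding with zeros to reach $m$ coordinates. These maps have the same fibers and rank at least $D-k$.

Let $W$ be a ball containing $K\times\{0\}$, and put $w_0=(a,0)$ and $w_1=(b,0)$. The connected set $K\times\{0\}$ lies in one fiber, so $w_0\sim w_1$. We showed that $d_F(w_0,w_1)\ge c$, while Theorem 3.3 gives $d_{\tilde F}(w_0,w_1)=0$. ∎

## D Proof of the Hölder bounds

### D.1 Proof of Theorem 4.1

The left inequality is part 2 of Theorem 3.3. By (F4) and the proof of Lemma 3.2, there is an integer $M$ such that every fiber has at most $M$ components. For $x=(x_0,\dots,x_M)\in W^{M+1}$, put
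$$\omega(x)=\max_i\|F(x_i)-F(x_0)\|,\qquad\mathcal V=\{x\in W^{M+1}:\omega(x)=0\}.$$

**Lemma D.1.** *If $\operatorname{dist}(x,\mathcal V)\le C\omega(x)^\alpha$ on $W^{M+1}$, then $d_{\mathcal P}\le C'd_F^{\,\alpha}$.*

*Proof.* Let $\gamma$ join $w_0$ to $w_1$, and put $r=d_{\mathcal P}(w_0,w_1)$. By continuity, choose points $x_i$ on $\gamma$ with $d_{\mathcal P}(w_0,x_i)=ir/M$. Since $H$ is uniformly positive definite on $F(W)$, we have $\omega(x)\le C\,\mathrm{len}_F(\gamma)$. So there is $x'\in\mathcal V$ with $\|x-x'\|\le C\,\mathrm{len}_F(\gamma)^\alpha$.

The $M+1$ points $x_i'$ lie in one fiber, so $x_i'\sim x_j'$ for some $i\ne j$. Hence
$$r/M\le d_{\mathcal P}(x_i,x_j)\le\|x_i-x_i'\|+\|x_j-x_j'\|\le2C\,\mathrm{len}_F(\gamma)^\alpha .$$
Take the infimum over $\gamma$. ∎

The last statement of (F4) supplies the hypothesis of Lemma D.1 for some $\alpha>0$. This proves the piecewise analytic case. For the explicit exponent, we need an error bound whose exponent is independent of $M$.

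**Lemma D.2.** *Let $g_1,\dots,g_T$ be polynomials of degree at most $q$ in $x=(x_0,\dots,x_M)\in(\mathbb R^D)^{M+1}$. Suppose each depends only on $x_0$ and at most one other block. Let $h=\max_jg_j$, assume that $\{h\le1\}$ is compact, and put $\alpha=(3q)^{-8D^2}$. There are $C,\eta>0$ such that, whenever $0<h(x)\le\eta$, some $x'$ satisfies*
$$h(x')\le0,\qquad\|x-x'\|\le C\,h(x)^\alpha .$$

*Proof.* Call $g_j$ *active* at $x$ if $g_j(x)=h(x)$. Let $v$ be a convex combination of active gradients.

**Reducing the number of blocks.** Assign each polynomial to an index $i\in\{1,\dots,M\}$ such that it depends only on $(x_0,x_i)$. Grouping terms gives a convex combination $v=\sum_i\mu_iv_i$, where each $v_i$ is a convex combination of active gradients assigned to $i$. Let $p_i$ and $r_i$ be the components of $v_i$ in blocks $0$ and $i$.

By Carathéodory's theorem in $\mathbb R^{2D}$, each $v_i$ is a convex combination of at most $2D+1$ of those gradients. By the same theorem in $\mathbb R^{D+1}$, there are convex weights $\mu_i'$, at most $D+2$ of them nonzero, with
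$$\sum_i\mu_i'\,(p_i,\|r_i\|)=\sum_i\mu_i\,(p_i,\|r_i\|).$$
The vector $v'=\sum_i\mu_i'v_i$ then satisfies
$$\|v'\|\le\Big\|\sum_i\mu_ip_i\Big\|+\sum_i\mu_i\|r_i\|\le\sqrt{M+1}\,\|v\| .$$
It is a convex combination $\sum_{j\in\mathcal J}\lambda_j\nabla g_j(x)$ of at most $(D+2)(2D+1)$ active gradients. The corresponding polynomials involve at most $D+3$ blocks.

**A gradient bound.** Fix $j_0\in\mathcal J$ and consider
$$\Phi(x,\lambda)=g_{j_0}(x)+\sum_{j\in\mathcal J\setminus\{j_0\}}\lambda_j\big(g_j(x)-g_{j_0}(x)\big).$$
This polynomial has degree at most $q+1$. Since $D\ge2$, the number of variables it depends on is at most
$$D(D+3)+(D+2)(2D+1)-1=3D^2+8D+1\le8D^2 .$$
So the number $\mathcal R$ in (F5) is at most $1/\alpha$.

At our point all $g_j$ with $j\in\mathcal J$ are active, so $\Phi=h(x)$ and $\nabla\Phi=(v',0)$. There are finitely many choices of $(\mathcal J,j_0)$, and $(x,\lambda)$ ranges over a compact set when $h(x)\le1$. By (F5), there are constants $c>0$ and $0<\eta\le1$ such that, for every such $v$,
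$$\|v\|\ge c\,h(x)^{1-\alpha}\qquad\text{whenever }0<h(x)\le\eta.\tag{6}$$

**Descent.** Given such an $x$, let $x'$ minimize the coercive function
$$z\mapsto\max(h(z),0)^\alpha+\tfrac12c\alpha\,\|z-x\| .$$
Then $h(x')\le h(x)$ and $\|x-x'\|\le2h(x)^\alpha/(c\alpha)$.

Suppose $h(x')>0$, and let $v$ be the shortest convex combination of active gradients at $x'$. Every active gradient has inner product at least $\|v\|^2$ with $v$. So $h$ decreases at rate at least $\|v\|$ in the direction $-v/\|v\|$. By (6), $h^\alpha$ decreases at rate at least $c\alpha$, which contradicts minimality. Hence $h(x')\le0$. ∎

To finish the proof of Theorem 4.1, take $x\in W^{M+1}$. For each $i$, choose a polynomial piece containing $x_i$, on which $F$ equals a polynomial map $P_i$. Apply Lemma D.2 to the system consisting of:

- the inequalities defining the chosen piece, in block $i$, written in the form $g\le0$;
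- the polynomials $\|x_i\|^2-R^2$, where $W=B_R$;
- the coordinates of $P_i(x_i)-P_0(x_0)$, with both signs.

For this system, $h(x)\le\omega(x)$ and $\{h\le0\}\subset\mathcal V$. Only finitely many systems occur. So $\operatorname{dist}(x,\mathcal V)\le C\omega(x)^\alpha$ whenever $\omega(x)$ is below a fixed positive threshold. Above that threshold the bound holds after increasing $C$, because $W$ is bounded and $\mathcal V$ is nonempty. Lemma D.1 completes the proof. ∎

### D.2 Proof of Theorem 4.2

Write $D=2n+2$. The network has one filter $u=(u_0,\dots,u_n)$ and output weights $v=(v_0,\dots,v_n)$. An input is a matrix $X$ whose $n+1$ rows are its non-overlapping patches, and
$$f\big((u,v),X\big)=v^\top\mathrm{ReLU}(Xu).$$
Put $u_{n+1}=0$. Define $2n+1$ inputs by the following formulas, for $1\le i\le n$ and $0\le j\le n$:
$$(X_0u)_j=u_0,\qquad(X_iu)_j=2u_0+u_i-\delta_{ij}u_0,\qquad(X_{n+i}u)_j=2u_0+u_{i+1}-\delta_{ij}u_i .$$

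Let $s=\sum_jv_j$. Where $u_0,s>0$, define
$$z=su_0,\qquad a_i=u_i/u_0,\qquad b_i=v_i/s\qquad(1\le i\le n),$$
and put $a_{n+1}=0$. If $|a_i|<1/2$ for all $i$, every unit is active, and the predictions are
$$z,\qquad z\,(2+a_i-b_i),\qquad z\,(2+a_{i+1}-a_ib_i).\tag{7}$$

These predictions determine $z$ and express $b_i$ as $a_i$ plus a constant. They then express $a_{i+1}$ as a monic quadratic in $a_i$. The equation $a_{n+1}=0$ becomes a monic equation of degree $2^n$ in $a_1$. So, within this region, $(z,a,b)$ takes finitely many values on each fiber.

Define
$$g=\max\Big(0,\ \tfrac12-\|(z-1,a,b)\|_\infty\Big)$$
where $u_0,s>0$, and $g=0$ elsewhere. Where $g>0$ we have $su_0>1/2$, so on $W$ both $s$ and $u_0$ are bounded away from zero there. Hence $g$ is Lipschitz on $W$. It takes finitely many values on each fiber, so it is constant on classes.

Now let $w(t)$ be given by
$$u_0=1,\qquad u_i=v_i=t^{2^{i-1}}\quad(1\le i\le n),\qquad v_0=1-\sum_{i\ge1}v_i .$$
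For small $t\ge0$, this path lies in $B_2$. By (7), only the last prediction changes along it, and that prediction equals $2-t^{2^n}$. Therefore
$$d_F(w(0),w(t))\le t^{2^n}.$$
On the other hand, $g(w(0))-g(w(t))=t$, so (1) gives $d_{\mathcal P}(w(0),w(t))\ge ct$. Letting $t\to0$ forces $\alpha\le2^{-n}=2^{1-D/2}$. ∎

## E Proof of Proposition 4.3

**Part 1.** Write the output as $A\,\mathrm{ReLU}(Uh+b)+c$, where $h$ is the input to the last hidden layer. For each $c$, the weights with $A=0$ and output bias $c$ form an affine subspace of one fiber. They thus lie in a single class $E_c$.

The rescaling $(A,U,b)\mapsto(A/t,tU,tb)$, for $t>0$, stays within a class. After it, setting $A$ to zero costs $\|A\|_{\mathrm{Frob}}/t$. Letting $t\to\infty$ shows that every weight with output bias $c$ is at $d_{\mathcal P}$-distance zero from $E_c$.

Now take $U=0$ and $b=e_1$. The path with output matrix $t\,ce_1^\top$ and output bias $(1-t)c$, for $t\in[0,1]$, stays in $E_c$ and ends with zero output bias. So $E_c$ is at distance zero from $E_0$. By the triangle inequality, $d_{\mathcal P}$ vanishes identically.

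**Part 2.** Let $H=I$ and
$$F(s,t)=\frac{(\sin s,\ \sin2s)}{1+e^{-t}} .$$
Its Jacobian is bounded. On the zero fiber, $s\in\pi\mathbb Z$. On any other fiber, the ratio of the two coordinates fixes $\cos s$. So $s$ is constant on classes, and (1) gives $d_{\mathcal P}\big((0,0),(\pi,0)\big)\ge\pi$.

The polygonal path through $(0,0)$, $(0,-T)$, $(\pi,-T)$ and $(\pi,0)$ has $\mathrm{len}_F=O(e^{-T})$. Hence $d_F\big((0,0),(\pi,0)\big)=0$. ∎
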